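# Temporal-Difference Prediction at the Supervised Rate on Trials of Any Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trial may pass through any number of states and yet yield only one noisy outcome. We ask how many trials a function approximator needs in order to predict accurately at *every* step of a new trial, and we show that the number can be bounded independently of trial length. Our analysis is for undiscounted tasks with bounded returns whose value function the approximator can represent. If the approximator has pseudo-dimension $d$, then $n$ trials suffice to make the expected largest squared error along a trial $O(d\log n\log\log n/n)$. Up to logarithms in $n$, this is the rate of supervised learning. More generally, an approximator can be trained on trials of arbitrary length if and only if it can be trained on trials of length one. These guarantees are impossible for Monte Carlo methods and for methods that return a single member of the approximating class. Our method combines a new eligibility trace, the *backlash* trace, with a form of the replacing trace that applies to any approximator. The results concern data, not computation.

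**Keywords:** reinforcement learning, temporal difference learning, eligibility trace, Monte Carlo method, function approximation, sample complexity

## 1. Delayed Reward and Function Approximation

With a lookup table, long trials need not make prediction harder. First-visit Monte Carlo (MC) takes one return from each trial that reaches a state, so its accuracy does not depend on how long the trials last. Singh and Sutton (1996) showed that the replacing eligibility trace implements this rule within temporal-difference (TD) learning. They left open how to analyze such traces with function approximators, and how to define them for approximators such as neural networks. They also returned to the question of what is gained by learning from intermediate predictions rather than from returns alone.

With a function approximator, trial length reappears. Regression on returns controls the error averaged over time. If trials have $H$ steps, a state that is visited once in every trial may carry only $1/H$ of that average. We ask instead for predictions that are right throughout a trial. Does this require more data as trials grow longer?

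Related questions have been answered in other settings. For lookup tables, even control is possible with a number of trials independent of $H$ (Li, Wang & Yang, 2021; Zhang, Ji & Du, 2022), and the asymptotic advantage of TD over MC is understood (Cheikhi & Russo, 2023). For general approximators, Jia, Rakhlin and Xie (2025) showed that total rewards can substitute for stepwise rewards up to factors polynomial in $H$.

The closest work concerns binary classifiers that must be correct on a whole set of inputs. There the size of the set can be removed from the sample complexity of every VC class. This holds for adversarial perturbations (Montasser, Hanneke & Srebro, 2019; Montasser, 2026; Hanneke & Shaeiri, 2026) and for chains of thought (Hanneke, Mehalel & Moran, 2026; Altabaa, Lafferty & Montasser, 2026). In those problems the learner is given a target for every input, so it can see where a hypothesis errs. In value prediction it sees no correct values, and it cannot compute its error even on the training set.

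We prove that trial length can nevertheless be removed, for every approximator that can be trained at all. The difficulty lies with infinite classes. A class of dimension $d$ can behave in roughly $(nH)^d$ ways on $n$ trials, so the usual reduction to a finite class costs a factor of $\log H$. Section 2 shows that this cost is real for two broad families of methods. Section 3 presents a method that avoids it. The method first uses TD errors to learn *when* the value changes, and then learns the value at those times.

## 2. Prediction Along a Whole Trial

A *trial* is a random sequence $s_1,r_2,s_2,\dots,s_L,r_{L+1}$ of states and rewards, with $L$ finite almost surely.¹ The *return* from time $t$ is $R(t)=r_{t+1}+\dots+r_{L+1}$. An approximator is a class $\mathcal F$ of functions from states to $[0,1]$. A *task for* $\mathcal F$ is a distribution of trials in which all returns lie in $[0,1]$ and, for some $V\in\mathcal F$,

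$$E\{R(t)\mid s_1,r_2,\dots,s_t\}=V(s_t).$$

This includes every absorbing Markov chain with such returns whose value function is in $\mathcal F$. We assume no bound on $L$ or its mean. Training trials are independent. The error of an estimate $f$ is measured on a new trial:

$$\mathrm{Err}(f)=E\max_{t\le L}\big(f(s_t)-V(s_t)\big)^2 .$$

This one number bounds the squared error at the first visit to every set of states, weighted by the probability of reaching that set.

We use three standard measures of the size of $\mathcal F$.

- The *pseudo-dimension* is the largest number of states, each given a threshold, on which members of $\mathcal F$ produce every pattern of above and below.
- The *fat-shattering dimension* at scale $\gamma$ is defined likewise, with every threshold cleared by a margin $\gamma$.
- $\mathcal N(\gamma,k)$ is the least number such that, for any $k$ states, $\mathcal F$ can be split into that many cells of diameter at most $\gamma$ in the maximum norm on those states.

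### 2.1. Eligibility Traces as Contests

On a given trial, each $f$ has a path of forecasts of the total reward $Y=R(1)$:

$$f_0=0,\qquad f_t=r_2+\dots+r_t+f(s_t)\quad(1\le t\le L),\qquad f_{L+1}=Y.$$

For $t\ge1$ the increment $\Delta f_t=f_{t+1}-f_t$ is the TD error. The path $V_1,V_2,\dots$ is a martingale in $[0,1]$. At any time, therefore, the conditional expectation of the sum of its remaining squared increments is at most $1/4$.

A general class has no features to which traces could be attached. We attach a trace instead to the disagreement $D=f-g$ between two candidates. Given such a trace $e$, with $e_0=0$, the *score* of $f$ against $g$ is

$$T(f,g)=\sum_{t=1}^{L}e_t\,\frac{\Delta f_t+\Delta g_t}{2}
=\sum_{t=1}^{L}e_t\,\Delta f_t+\frac12\sum_{t=1}^{L+1}D_t(e_t-e_{t-1}). \tag{1}$$

The second form follows by summation by parts, because $D_{L+1}=0$.

The accumulating trace is $e_t=e_{t-1}+D_t$. Its score is half the difference between the two candidates' every-visit squared errors. The *replacing trace* is

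$$e_t=\max_{t'\le t}(D_{t'})_+-\max_{t'\le t}(-D_{t'})_+ . \tag{2}$$

If $f$ and $g$ differ at one state, this is a multiple of Singh and Sutton's trace with $\lambda=1$. Främling (2007) used a running maximum for real-valued features.

The *backlash trace* of width $\kappa$ is

$$e_t=\text{the point of }[D_t-\kappa,\;D_t+\kappa]\text{ nearest to }e_{t-1}. \tag{3}$$

For small $\kappa$ it is close to the TD(0) trace $e_t=D_t$, but it ignores fluctuations narrower than $\kappa$. The map (3) is the play operator of hysteresis theory (Krasnosel'skii & Pokrovskii, 1989).

All three traces give $T(g,f)=-T(f,g)$. Estimation by pairwise contests is an established idea in statistics (Birgé, 2006) and in reinforcement learning (Xie & Jiang, 2021).

### 2.2. A Simple Example

Let the states be pairs $(i,y)$, with $i$ a positive integer and $y$ a bit. Let $f^j(i,y)$ equal $y$ if $i=j$ and $1/2$ otherwise. A threshold at any state separates at most one function from the rest, so the class $\{f^j\}$ has pseudo-dimension 1.

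In chain $j$, a trial visits the indices $1,\dots,H$ in order, except that $j$ is moved to the end. Each index receives a fresh fair bit. The only reward is the last bit, paid on termination. The value function is $f^j$.

Judged by returns alone, $f^j$ has many rivals. About $H2^{-n}$ other indices have bits that match the outcome in all $n$ trials. Judged by TD errors, these rivals are plainly wrong: each announces the outcome with certainty and then goes back to predicting $1/2$.

### 2.3. Limits of Monte Carlo and Selection Methods

By a *Monte Carlo method* we mean any rule, possibly randomized, that uses each training trial only through the unordered collection of its pairs $(s_t,R(t))$, with first visits flagged.

**THEOREM 1:** *For each $d$ there is a class of pseudo-dimension $d$ with the following property. If $n\le\frac d2(\log_2H-1)$, then every Monte Carlo method has expected error at least $1/64$ on some Markov task with $H$ steps.*

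**Proof:** First consider the example, with $j$ uniform and $k$ training trials. The bits attached to the indices are independent of $j$. Given these bits and the method's own randomness, the $k$ outcomes can lead to at most $2^k$ different estimates.

The set of states in a new trial has the same law in every chain. Thus $\sqrt{\mathrm{Err}}$ is the distance to $f^j$ in a norm that does not depend on $j$. Distinct $f^j$ are at distance $1/2$, so an estimate has error below $1/16$ for at most one $j$. The expected error is therefore at least $(1-2^k/H)/16$.

Now take $d$ disjoint copies with independent values of $j$, and start each trial in a uniformly chosen copy. The product class has pseudo-dimension $d$. With probability at least $1/2$, a given copy receives $k\le 2n/d$ trials, and then $2^k\le H/2$. Averaging over copies gives the result. ■

The next result adapts a construction of Montasser, Hanneke and Srebro (2019).

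**THEOREM 2:** *For each $n$ there is a class of pseudo-dimension 1 such that every method returning a member of the class has expected error at least $1/3$ on some Markov task with at most $16^n$ steps.*

**Proof:** Let $A$ and $A'$ range over the $2n$-element subsets of $\{1,\dots,4n\}$. Let $f^A(i,A')$ equal 1 if $A'=A$ and $i\in A$, and 0 otherwise. At most one function is nonzero at any state, so the pseudo-dimension is 1.

Task $A$ draws $i$ uniformly outside $A$, visits every $(i,A')$ in a fixed order, and pays nothing. Its value function agrees with $f^A$, and $\mathrm{Err}(f^{A'})=|A'\setminus A|/2n$. If $A$ is uniform, then after $n$ trials every index lies outside $A$ with conditional probability at least $1/3$. ■

## 3. Analysis of a Temporal-Difference Method

By Theorems 1 and 2, a method that is indifferent to trial length must use the order of the states, and it must look outside $\mathcal F$ for its answer. Ours returns an average of members of $\mathcal F$.

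### 3.1. The Method

The method has one parameter, a large integer $K$. Set

$$\theta=K^{-1},\quad B=K^3,\quad h=K^{-29},\quad m=16K^5,\quad J=K^{24},\quad M=2^{14J},$$

and use the widths $\kappa_j=2^{-J-j}$ for $j=1,\dots,J$. The *averaged backlash trace* is the mean of (3) over these widths. Write $\mathrm{ramp}(x)$ for $x$ clipped to $[0,1]$.

For a path $z$, let $\|z\|^2$ be the largest sum of squared increments over at most $M$ non-overlapping intervals. Then $\|\cdot\|$ is a seminorm. We call $f$ *rough* on a trial if $\|f\|^2>B$.

Suppose $z_0=0$, and let $e=e^\kappa(z)$ be the backlash trace of $z$. The *energy* of $z$ on a set $I$ of transitions $t\to t+1$ is

$$\mathcal E^\kappa_I(z)=\sum_{t\in I}\big(2\kappa|\Delta e_t|+(\Delta e_t)^2\big).$$

We omit $\kappa$ to denote the mean over the $J$ widths, and we omit $I$ when it contains all transitions.

A *winner* of a class is a member whose worst average training score against the class is within $1/K$ of the best possible.

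Finally, suppose each trial comes with finitely many *tests* $\ell_w(f)\in[0,1]$. The *committee* of a class has one member $f^A$ for every subset $A$ of the training trials. This member is chosen from the class using only the trials in $A$, and it minimizes the sum of $\max_w\ell_w$ over those trials to within 1.

There are four stages, each using $n$ fresh trials.

1. **Split the class.** Group the members of $\mathcal F$ by the number of training trials on which they are rough. Then perform $\lceil\log_2\log_2K\rceil$ rounds, treating every current group as follows.
   - Find a winner under the averaged backlash trace. In round $k$, clip each trial's score to $[-b_k,b_k]$, where $b_k$ is given in Appendix A.5.
   - In each trial on which the winner is not rough, mark the transitions at which its accumulated energy reaches or passes a new multiple of $h$.
   - Split the group into as few cells as possible of diameter at most $\theta$ on the states at the ends of marked transitions.

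2. **Build a clock for each final group.** Form the group's committee for the tests
$$\ell_w(f)=\mathrm{ramp}\Big(B^{-1}\sum_{k=1}^m(f_{t_k}-f_{t_{k-1}})^2-1\Big),\qquad w=(1\le t_0\le\dots\le t_m\le L).$$
The clock ticks at time 1. It ticks again whenever at least a quarter of the committee's forecasts differ by more than $\theta$ from their values at the previous tick. It stops after $m$ such further ticks.

3. **Predict at the ticks.** A clock and a function $f\in\mathcal F$ define a *held forecast* $p_t=f_{\tau(t)}$, where $\tau(t)$ is the latest tick and $p_{L+1}=Y$. Let $\hat p$ be a winner among all held forecasts under the replacing trace (2).

4. **Return a function of the state.** Form the committee of $\mathcal F$ for the tests $\ell_t(f)=(f_t-\hat p_t)^2/4$. Return its average $\hat V$.

### 3.2. Error Results

**THEOREM 3:** *There are universal constants $C$ and $K_0$ with the following property. Suppose that $K\ge K_0$, $d\ge1$, and*

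$$\log\mathcal N(1/u,\,nu)\le d\log(nu)\qquad\text{for all integers }2\le u\le2^{17J}. \tag{4}$$

*Then on every task for $\mathcal F$,*

$$E\,\mathrm{Err}(\hat V)\le C\rho\log\log K,\qquad\text{where }\rho=\frac{d\log(nK)}n+\frac1K .$$

**Proof:** The complete proof is in Appendix A. Its central step concerns the noise in a contest against $V$. A rival can fit this noise by making brief excursions at times when $V$ is not moving, and there are too many such times for a union bound. However, the excursions of a rival that is not rough can affect only a small fraction of the $J$ widths. The averaged score is therefore governed by the rival's values at a bounded number of times.

It follows that a winner's marks locate nearly all the movement of $V$. The group containing $V$ then yields a clock between whose ticks $V$ is nearly constant. This reduces the problem to one with at most $m+1$ steps. ■

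**THEOREM 4:** *If $\mathcal F$ has pseudo-dimension $d\ge1$, then from $n\ge16$ trials the method achieves, on every task for $\mathcal F$,*

$$E\max_{t\le L}\big(\hat V(s_t)-V(s_t)\big)^2\le C\,\frac{d\log n\log\log n}{n},$$

*where $C$ is universal.*

**Proof:** Compare the functions with the $u$ thresholds $1/u,\dots,1$ at each of $nu$ states. By Sauer's lemma at most $(nu^2+1)^d$ patterns occur, so (4) holds with $3d$ in place of $d$. Apply Theorem 3 with $\lfloor n/4\rfloor$ trials per stage and $K=\max(n,K_0)$. ■

Theorem 4 covers clipped linear approximators such as CMACs. It also covers ReLU networks, whose pseudo-dimension is at most of order $w\log w$ times the depth when there are $w$ weights (Bartlett et al., 2019). Only the logarithms could be improved, since a table of $d\le n$ states has minimax error of order $d/n$ even on one-step trials.

Call $\mathcal F$ *learnable* on a family of tasks if some method has expected error tending to zero uniformly over the family.

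**THEOREM 5:** *The following are equivalent:*

*(a) $\mathcal F$ is learnable on all its tasks, of all lengths.*

*(b) $\mathcal F$ is learnable on its one-step tasks.*

*(c) $\mathcal F$ has finite fat-shattering dimension at every positive scale.*

**Proof:** Clearly (a) implies (b).

Suppose (c) fails at scale $\gamma$. Take $k$ shattered states, and let $V$ realize a uniformly random pattern on them. Let each trial consist of one uniform state and a binary reward. Given the training states and the method's randomness, at most $2^n$ estimates are possible. By Hoeffding's inequality, each is on the correct side of more than $3k/4$ thresholds with probability at most $e^{-k/8}$. The error is thus at least $\gamma^2/4$ with probability at least $1-2^ne^{-k/8}$. Since $k$ is arbitrary, (b) fails.

Under (c), $\log\mathcal N(\gamma,k)=O(\log^2k)$ for each fixed $\gamma$ (Alon et al., 1997). For fixed $K$, condition (4) therefore holds with $d=O(\log n)$. The bound of Theorem 3 then tends to $CK^{-1}\log\log K$. Letting $K$ grow slowly enough with $n$ gives (a). ■

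### 3.3. Summary

Table 1 compares the worst-case numbers of trials needed to reach a fixed small error.

*Table 1.* Trials needed for pseudo-dimension $d$ and trial length $H$.

| Method | Trials | Theorem |
|---|---|---|
| Any Monte Carlo method | at least of order $d\log H$ | 1 |
| Any method returning a member of $\mathcal F$ | at least of order $\log H$ | 2 |
| Method of Section 3.1 | order $d$ up to logarithms in $d$, for every $H$ | 4 |

## 4. Conclusions

When the value function is representable and returns are bounded, delay does not change which approximators can be trained. For classes of finite pseudo-dimension, it changes the worst-case rate by at most logarithms in the number of trials. This is false for learners that only pair states with returns. Successive predictions therefore carry information that no such learner can recover.

The analysis has three limitations. The method searches over the whole class and is not a practical algorithm. Its guarantee assumes $V\in\mathcal F$, and we do not know whether one can compete with the best approximation to $V$ without dependence on trial length. Finally, (4) involves very fine scales, so the rates behind Theorem 5 can be slow when the pseudo-dimension is infinite.

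## Appendix A. Proof of Theorem 3

Throughout, $K$ is large and $\lesssim$ hides a universal constant. We write $P$ for expectation over one trial and $P_n$ for the average over the current stage's training trials. The symbol $\xi$ denotes a nonnegative random variable with $E\xi\lesssim\rho$. It may change from line to line, but it is the same for all members of the family under discussion.

### A.1. Facts About Sample Averages

Call a statistic $\varphi_f$ of a trial *simple* if it depends on $f$ only through its values at $K^{40}$ or fewer states, chosen without reference to $f$, and is $K^{40}$-Lipschitz in the maximum norm of those values. Apply (4) with $u=K^{41}$. On any $2n$ trials, a simple family then splits into $e^\Lambda$ cells of diameter at most $1/K$, with $\Lambda\lesssim d\log(nK)$.

We use the following standard bound repeatedly. If each of at most $e^\Lambda$ variables satisfies $Ee^{aX}\le1$, then $E\max X_+\le(\Lambda+1)/a$.

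**Fact 1.** *Suppose $|\varphi|\le1$, and on any $2n$ trials the family splits into $e^\Lambda$ cells of diameter $\gamma$. Then for $0<c\le1$,*

$$E\sup_\varphi\big(|P_n\varphi-P\varphi|-cP\varphi^2\big)_+\lesssim\frac{\Lambda+1}{cn}+\gamma .$$

*In particular, a simple family with values in $[0,1]$ satisfies $\frac12P\varphi-\xi\le P_n\varphi\le2P\varphi+\xi$.*

*Proof.* If two numbers $v,v'$ are placed in random order, the inequality $\cosh x\le e^{x^2/2}$ gives

$$Ee^{a(v-v')-a^2(v^2+v'^2)}\le1,\qquad\text{and}\qquad Ee^{(v-2v')/3}\le1\ \text{ if }v,v'\in[0,1]. \tag{A.1}$$

Pair each trial with an independent copy and swap within pairs at random. Apply (A.1) to one representative of each cell, and then average out the copies by Jensen's inequality. The first inequality, with $a=c/3$, bounds the expected supremum of the positive part of $|P_n\varphi-P\varphi|-a(P_n\varphi^2+P\varphi^2)$. The second does the same for $P_n\varphi^2-2P\varphi^2$. Combining the two bounds gives the result. ■

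The next fact uses many copies of each trial, a device found in Devroye (1982).

**Fact 2.** *Let $q=\lceil2e^J\rceil$. Suppose $0\le\varphi\le1$ and $P\varphi\le p$ throughout a family that splits, on any $qn$ trials, into $e^\Lambda$ cells of diameter $\gamma$. Then*

$$E\sup_\varphi P_n\varphi\lesssim\frac{\Lambda+1}{Jn}+e^J(p+\gamma).$$

*Proof.* Draw $n$ rows of $q$ trials and choose one training trial uniformly from each row. Let $\varphi_i$ be the chosen value in row $i$, and $\bar\varphi_i$ the row mean. Given the rows,

$$Ee^{J(\varphi_i-e^J\bar\varphi_i)}\le(1+e^J\bar\varphi_i)\,e^{-Je^J\bar\varphi_i}\le1 .$$

Hence $E\sup\sum_i(\varphi_i-e^J\bar\varphi_i)\le(\Lambda+1)/J+2ne^J\gamma$. The chosen trial contributes at most $\varphi_i/2$ to $e^J\bar\varphi_i$. Averaging out the other trials by Jensen's inequality leaves at most $e^Jp$ per row. ■

The next fact is a real-valued form of the leave-one-out argument for bagging (Montasser, 2026; Hanneke & Shaeiri, 2026). Write $E_A$ for the average over a committee.

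**Fact 3.** *If every test is simple, then on a new trial the committee of a class $\mathcal G\subseteq\mathcal F$ satisfies*

$$E\max_wE_A\,\ell_w(f^A)\lesssim\inf_{f\in\mathcal G}P\max_w\ell_w(f)+\rho .$$

*Proof.* Take $n+1$ trials. On trial $i$, let $a_i(\cdot)$ be the test with the largest average under the committee formed from the other $n$ trials. Now draw a uniform subset $A$ of all $n+1$ trials. By exchangeability, the left side equals

$$\frac2{n+1}\,E\sum_{i\notin A}a_i(f^A).$$

The tests $a_i$ do not depend on $A$. The second inequality of (A.1), applied to the pairs $(a_i(f),0)$, therefore gives

$$E\sup_f\Big[\sum_{i\notin A}a_i(f)-2\sum_{i\in A}a_i(f)\Big]\lesssim n\rho .$$

Finally, for any fixed $f\in\mathcal G$, the sum $\sum_{i\in A}a_i(f^A)$ exceeds the sum of $\max_w\ell_w(f)$ over $A$ by at most 1. ■

### A.2. Facts About the Backlash Trace

By induction on $t$, the map $z\mapsto e^\kappa(z)$ is 1-Lipschitz in the maximum norm. Whenever the trace moves,

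$$z_t=e_t+\kappa\,\mathrm{sign}(e_t-e_{t-1}). \tag{A.2}$$

**Fact 4.** $\sum_tz_t(e_t-e_{t-1})\ge\frac12\mathcal E^\kappa(z)$.

*Proof.* By (A.2), the sum equals $\kappa\sum|\Delta e_t|+\frac12\sum(\Delta e_t)^2+\frac12e_{L+1}^2$. ■

**Fact 5.** *If $\|z\|^2\le4B$ and $\kappa\ge\kappa_J$, then $\mathcal E^\kappa(z)\le\|z\|^2$. In particular, the trace has total variation at most $2B/\kappa$.*

*Proof.* Group the nonzero moves of the trace into maximal runs in one direction. A run with total displacement $\lambda$ has energy at most $(\lambda+\kappa)^2$. By (A.2), $z$ changes by at least $\lambda+\kappa$ between the end of the previous run (or time 0) and the end of this one. There are fewer than $M$ runs, because $M\kappa^2>4B$. ■

**Fact 6.** *For any interval $I$ of transitions,*

$$\mathcal E_I^{2\kappa}(z+z')\le6\mathcal E^\kappa_I(z)+6\mathcal E_I^\kappa(z')+48\kappa^2 .$$

*Proof.* Put $e=e^{2\kappa}(z+z')$ and $v=e^\kappa(z)+e^\kappa(z')$. Both are within $2\kappa$ of $z+z'$. Thus $|v-e|\le4\kappa$, and $e_{t+1}$ lies between $e_t$ and $v_{t+1}$. It follows that

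$$|\Delta e_t|\le|\Delta v_t|+|v_t-e_t|-|v_{t+1}-e_{t+1}| .$$

Summing gives $\sum_I|\Delta e_t|\le4\kappa+\sum_I|\Delta v_t|$. Also $|\Delta e_t|\le|\Delta v_t|+4\kappa$, which gives $(\Delta e_t)^2\le8\kappa|\Delta e_t|+(\Delta v_t)^2$. The energy is therefore at most $48\kappa^2+\sum_I\big(12\kappa|\Delta v_t|+(\Delta v_t)^2\big)$. Split $v$ into its two terms. ■

### A.3. Regular Trials

For the analysis only, we generate each trial together with a Brownian motion $W$, using Skorokhod's embedding (Hall & Heyde, 1980, Theorem A.1). This gives stopping times $0=\sigma_1\le\dots\le\sigma_{L+1}$ such that

$$W(\sigma_t)=V_t,\qquad E\{\sigma_{t+1}-\sigma_t\mid\text{past}\}=E\{(\Delta V_t)^2\mid\text{past}\}.$$

Concretely, from time $\sigma_t$ we run $W$ until it exits a randomly drawn subinterval of $[0,1]$, chosen so that the exit point has the conditional law of $V_{t+1}$. We then draw the next reward and state given the history and this value. Thus step $t$ is known at time $\sigma_t$. We stop $W$ at $\sigma_{L+1}$ and put $t(x)=\max\{t:\sigma_t\le x\}$.

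Give each trial an independent offset $U$, uniform on $[0,h)$. The *coarse grid* consists of the points $U+kh$ in $[0,K]$. The *fine grid* $0=x_0<x_1<\cdots$ adds all multiples of $2^{-13J}$ in $[0,K]$. It has fewer than $M$ points.

A trial is *regular* if:

1. $\sigma_{L+1}\le K$ and $\sum_{t=1}^L(\Delta V_t)^2\le K$;
2. $\|W\|^2\le B-1$ on $[0,K]$;
3. $W$ oscillates by at most $8^{-J}$ between neighboring fine points;
4. for each $j$, all partial sums of $\sum_{t\ge1} y_t\Delta V_t$ have absolute value at most $h/8$, where $y=V-e^{2\kappa_j}(V)$.

By conditions 1 and 2, $V$ is not rough on a regular trial.

**Fact 7.** *A trial is irregular with probability $\lesssim1/K$.*

*Proof.* Both quantities in condition 1 have mean at most $1/4$. By fourth moments, condition 3 fails with probability $\lesssim K2^{13J}\cdot2^{-26J}\cdot8^{4J}=K2^{-J}$. By Doob's inequality, the largest absolute partial sum in condition 4 has mean at most $2\kappa_j$, so that condition fails with probability $\lesssim2^{-J}/h$.

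Condition 2 needs a weak form of Taylor's (1972) variation bound, which we prove. Consider unstopped Brownian motion and intervals in $[0,1]$. Let $O_{lk}$ be its oscillation on the window $[k2^{-l},(k+2)2^{-l}]$, for $0\le k<2^l$.

An interval $I$ with length in $(2^{-l-1},2^{-l}]$ lies in such a window, and each window holds at most four non-overlapping intervals of this kind. For any $a>0$, the squared increment on $I$ is at most $2a|I|+(O_{lk}^2-a2^{-l})_+$. The last term has mean $\lesssim2^{-l}e^{-ca}$, for a universal $c>0$. Use this bound for $l<l_0=28J$.

The shorter intervals contribute at most $M\max_kO_{l_0k}^2$. By fourth moments this has mean $\lesssim M2^{-l_0/2}=1$. The expected total is thus $\lesssim a+l_0e^{-ca}+1$, which is $\lesssim\log J$ for a suitable $a$. Rescaling gives $E\|W\|^2\lesssim K\log K$, and Markov's inequality finishes the proof. ■

The next fact reflects the known relation between truncated variation and quadratic variation (Łochowski & Miłoś, 2013).

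**Fact 8.** *On a regular trial, for every $f$ and every interval $I\subseteq\{1,\dots,L\}$,*

$$\sum_{t\in I}(\Delta V_t)^2\le6\mathcal E_I(f)+6\mathcal E_I(V-f)+h .$$

*Proof.* Let $\kappa=\kappa_j$, $e=e^{2\kappa}(V)$ and $y=V-e$. Squaring $y_{t+1}+\Delta e_t=y_t+\Delta V_t$ and using (A.2) gives

$$(\Delta V_t)^2=4\kappa|\Delta e_t|+(\Delta e_t)^2+y_{t+1}^2-y_t^2-2y_t\Delta V_t .$$

The sum over $I$ is therefore at most $\mathcal E_I^{2\kappa}(V)+4\kappa^2+h/2$. Apply Fact 6 and average over $j$. ■

### A.4. The Noise in a Backlash Contest

For $g\in\mathcal F$, put $D=V-g$. Let $Z_g=\sum_{t=1}^Le_t\Delta V_t$, where $e$ is the averaged backlash trace of $D$. By (1) and Fact 4,

$$T(V,g)\ge Z_g+\tfrac14\mathcal E(V-g). \tag{A.3}$$

We compare $Z_g$ with a simple statistic. Let $\tilde D(x)=D_{t(x')}$, where $x'$ is the last coarse point at or before $x$, and let $\tilde D=0$ before the first coarse point. Then $\tilde Z_g=\int_0^K\tilde D\,dW$ is simple and has mean zero. Averaging over $U$ gives

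$$P\tilde Z_g^2\le E\int_0^\infty D_{t(x)}^2\,dx=P\sum_{t=1}^LD_t^2(\Delta V_t)^2 . \tag{A.4}$$

Call a trial *tame for* $g$ if it is regular and $g$ is not rough on it. On such a trial $\|D\|^2\le4B$.

**LEMMA 1:** *There is a universal $C$ such that, simultaneously for all $g\in\mathcal F$, at most a fraction $\xi$ of the training trials are tame for $g$ and have $|Z_g-\tilde Z_g|>C/K$.*

**Proof:** Put $t_k=t(x_k)$ and $\Delta W_k=W(x_{k+1})-W(x_k)$. Let $\hat e^\kappa$ be the backlash trace of the sampled path $0,D_{t_0},D_{t_1},\dots$, indexed so that $\hat e^\kappa_k$ is its value on reading $D_{t_k}$. Let $\hat e$ be the mean over widths, and define $\hat Z_g=\sum_k\hat e_k\Delta W_k$.

*Step 1: on every tame trial, $|Z_g-\hat Z_g|\lesssim1/K$.*

Let $v$ be any sequence, padded with zeros at both ends, and let $\mathrm{TV}(v)$ be its total variation. We claim that

$$\Big|\sum_kv_k\Delta W_k\Big|\le\sqrt{B\,\max|v|\;\mathrm{TV}(v)} . \tag{A.5}$$

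Indeed, suppose the sets $\{k:v_k>y\}$ and $\{k:v_k<-y\}$ together form $\nu(y)$ intervals. The absolute increments of $W$ over these intervals sum to at most $\sqrt{B\nu(y)}$. Integrate over $0<y<\max|v|$, and use Cauchy–Schwarz together with $\int\nu\le\mathrm{TV}(v)$.

Fix a width $\kappa$ and write $e=e^\kappa(D)$. Summing by parts between neighboring fine points and using Fact 5,

$$\Big|\sum_te_t\Delta V_t-\sum_ke_{t_k}\Delta W_k\Big|\le8^{-J}\,\mathrm{TV}(e)\le2B\,2^{-J}.$$

It remains to compare $e_{t_k}$ with $\hat e^\kappa_k$. Let *block* $k$ consist of the times $t_{k-1}<t\le t_k$, with $t_{-1}=0$. Let $a_k$ be the largest value of $|D_t-D_{t_k}|$ in the block, or zero if the block is empty. Then $\sum_ka_k^2\le4B$.

Put $\alpha=K^{-8}$. Call a block *small* if $a_k\le\alpha\kappa$ and *large* otherwise, and let $n_\kappa$ be the number of large blocks. Form $D'$ from $D$ by replacing every value in each small block $k$ with $D_{t_k}$. Let $e'=e^\kappa(D')$.

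The path $D'$ is a monotone reindexing of $D$, so $\|D'\|\le\|D\|$. The sequence $e_{t_k}-e'_{t_k}$ is thus bounded by $\alpha\kappa$ and, by Fact 5, has total variation $\lesssim B/\kappa$. By (A.5) it contributes $\lesssim B\sqrt\alpha=1/K$.

The sequence $e'_{t_k}-\hat e^\kappa_k$ is bounded by $2\kappa$, and both traces start from zero. Across a small block, both are projected onto the same interval, so their difference can only move toward zero without crossing it. Each large block therefore adds at most $4\kappa$ to the total variation, and the decay that follows adds at most $2\kappa$. By (A.5) this sequence contributes $\lesssim\sqrt{B\kappa^2n_\kappa}$.

This last term may be large for a single width. But the widths form a geometric sequence, so

$$\sum_j\kappa_j^2n_{\kappa_j}=\sum_k\ \sum_{j:\ \kappa_j<a_k/\alpha}\kappa_j^2\ \lesssim\ \alpha^{-2}\sum_ka_k^2\ \lesssim\ B\alpha^{-2}.$$

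By Cauchy–Schwarz, its mean over the widths is $\lesssim B/(\alpha\sqrt J)=1/K$. This completes Step 1.

*Step 2: passing from the fine grid to the coarse grid.*

The fine grid has exponentially many points, but for each fixed $g$ a discrepancy between the two grids is exponentially unlikely. Regard $\hat e$ as a step function of $x$. It is adapted, and we set

$$X_g=\hat Z_g-\tilde Z_g=\int_0^K(\hat e-\tilde D)\,dW,\qquad Q_g=\int_0^K(\hat e-\tilde D)^2dx .$$

With $\beta=2JK$, define

$$\varphi_g=\mathrm{ramp}\big(K(|X_g|-\beta Q_g)-1\big).$$

Since $E\exp(\pm\beta X_g-\beta^2Q_g/2)\le1$, we have $P\varphi_g\le2e^{-2J}$.

The statistic $\varphi_g$ depends on $g$ at fewer than $M$ states, with Lipschitz constant $\lesssim KM$. Apply (4) with $u=2^{17J}\ge qM$. Fact 2 then applies with $\Lambda=d\log(n2^{17J})$ and $\gamma\lesssim K8^{-J}$. It gives $E\sup_gP_n\varphi_g\lesssim\rho$.

Now suppose the trial is tame. We have $|\hat e_k-D_{t_k}|\le2^{-J}$. Within each coarse cell, the largest value of $|D_{t_k}-\tilde D|$ is an absolute increment of $D$, and these increments do not overlap for different cells. Hence $Q_g\le2K4^{-J}+8hB$, so $\beta Q_g\lesssim1/K$.

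On a tame trial, therefore, either $|X_g|\lesssim1/K$ or $\varphi_g=1$. The latter occurs on at most a fraction $\sup_gP_n\varphi_g$ of the trials. ■

### A.5. Stage 1 Finds a Group That Is Accurate Where the Value Moves

With $D=V-g$, define

$$\mu(g)=P\sum_{t=1}^L(\Delta V_t)^2\,\mathbf 1\{\max(|D_t|,|D_{t+1}|)>3\theta\},\qquad\mu(\mathcal G)=\sup_{g\in\mathcal G}\mu(g).$$

**LEMMA 2:** *The final group $\mathcal G^*$ that contains $V$ satisfies $E\mu(\mathcal G^*)\lesssim\rho$. The logarithm of the number of final groups is $\lesssim n\rho\log\log K$.*

**Proof:** There are at most $n+1$ initial groups. By Fact 5, a winner marks at most $B/h$ transitions per trial. By (4), each split then creates at most $e^{Cd\log(nK)}$ cells. This proves the second claim.

Consider one round, with clipping level $b\ge2$. Let $\mathcal G$ be the group containing $V$, let $f$ be its winner, and let $\mathcal G'$ be the new cell containing $V$. Every $g\in\mathcal G$ is rough on exactly as many training trials as $V$, and $V$ is rough only on irregular trials. So all but a fraction $\xi$ of the trials are tame for $g$.

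*Step 1: the winner is close to $V$ in energy.* Let $[\cdot]_b$ denote clipping to $[-b,b]$. For $0\le v\le1/4$,

$$[z+v]_b\ge v+[z]_b-[z]_b^2/b^2 .$$

This is immediate if $|z|\le b-1$, and otherwise it follows from $[z]_b^2/b^2\ge1/4$. Take $z=\tilde Z_g$ and $v=\frac14\min(\mathcal E(V-g),1)$, and write $c_g=[\tilde Z_g]_b$. Apply (A.3) and Lemma 1, charging $3b$ for each exceptional trial. For all $g\in\mathcal G$,

$$P_n[T(V,g)]_b\ge\tfrac14P_n\min(\mathcal E(V-g),1)+P_n(c_g-c_g^2/b^2)-b\xi .$$

Because $\tilde Z_g$ has mean zero, $|Pc_g|\le P\tilde Z_g^2/b$. Fact 1, applied to $c_g/b$ and its square, bounds the middle term below by $-3P\tilde Z_g^2/b-b\xi$. By (A.4), $P\tilde Z_g^2\le\mu(g)+9\theta^2/4$. Hence

$$P_n[T(V,g)]_b\ge\tfrac14P_n\min(\mathcal E(V-g),1)-a,\qquad a=3\mu(\mathcal G)/b+b\xi .$$

The worst score of $V$ is thus at least $-a$, so the winner scores at least $-a-1/K$ against $V$. By antisymmetry,

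$$P_n\min(\mathcal E(V-f),1)\le8a+4/K. \tag{A.6}$$

*Step 2: a simple statistic that measures $\mu$.* Lay segments of lengths $(\Delta V_1)^2,\dots,(\Delta V_L)^2$ end to end from zero. Let $w_t$ be $h$ times the number of points $U+kh$ in segment $t$. The mean of $w_t$ over $U$ is $(\Delta V_t)^2$. On any interval $I$ we have $\sum_Iw_t\le\sum_I(\Delta V_t)^2+h$. Put

$$\chi_t=\mathrm{ramp}\big(\max(|D_t|,|D_{t+1}|)/\theta-2\big),\qquad\Psi_g=\sum_tw_t\chi_t .$$

Then $P\Psi_g\ge\mu(g)$. Moreover,

$$\Psi_g^2\le\sum_tw_t\chi_t\Big(1+3h+2\sum_{t'>t}(\Delta V_{t'})^2\Big).$$

The factor $w_t\chi_t$ is determined by $U$ and the history up to time $t+1$, so $P\Psi_g^2\le2P\Psi_g$.

Let $\psi_g$ equal $\min(\Psi_g,1)$ on regular trials and zero otherwise. This statistic is simple. Since $\min(x,1)\ge x-x^2/4$, we have $P\psi_g\ge\mu(g)/2-C/K$. Fact 1 now gives, for all $g\in\mathcal F$,

$$\mu(g)\le4P_n\psi_g+\xi . \tag{A.7}$$

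*Step 3: agreement at the marks makes $\psi_g$ small.* Take $g\in\mathcal G'$ and a training trial that is tame for both $f$ and $g$. Consider the maximal runs of times on which $|D_t|>\theta$, and keep those in which $|D_t|$ somewhere exceeds $2\theta$. Each gives its own increment of $D$ larger than $\theta$, so there are at most $4B/\theta^2$ of them.

The transitions in $\{1,\dots,L\}$ that touch a given run form an interval $I$. These intervals are disjoint, and they contain every $t$ with $\chi_t>0$. None contains a marked transition, because $|D|\le\theta$ at both ends of such a transition. Thus $\mathcal E_I(f)\le h$ for each of them. By Fact 8,

$$\Psi_g\le6\mathcal E(V-f)+8h\cdot4B/\theta^2\le6\mathcal E(V-f)+1/K .$$

Combining this with (A.6) and (A.7) gives, for a universal $C_1\ge1$,

$$E\mu(\mathcal G')\le C_1\big(E\mu(\mathcal G)/b+b\rho\big).$$

Choose $b_k=2C_1K^{2^{-k-1}}$ in round $k=0,1,\dots$. Initially $\mu\le1/4\le\rho K$. By induction, after $k$ rounds $E\mu\le4C_1^2\rho K^{2^{-k}}$. After the last round, $K^{2^{-k}}\le2$. ■

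### A.6. Stage 2 Finds a Clock for the Value

For a held forecast, write $\mathrm{Err}(p)=P\max_t(p_t-V_t)^2$.

**LEMMA 3:** *Let $p^*$ be the held forecast defined by $V$ and the clock of $\mathcal G^*$. Then $E\,\mathrm{Err}(p^*)\lesssim\rho$.*

**Proof:** Condition on Stage 1. Suppose that on a new trial the clock uses all $m$ further ticks. The average committee member then moves by more than $\theta$ at $m/4$ or more of these ticks. At least an eighth of the members must do so at $m/8$ or more.

Since $m\theta^2/8=2B$, the test formed from the tick times has committee average at least $1/8$. All tests vanish at $V$ on regular trials. By Facts 3 and 7, the clock is therefore exhausted with probability $\lesssim\rho$. This event contributes $\lesssim\rho$ to the error.

Now fix the committee. Call time $t$ *bad* if at least a quarter of the members have $|f^A_t-V_t|>3\theta$, and *good* otherwise. Whether $t$ is bad is known at time $t$. By the definition of $\mu$,

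$$P\sum_t(\Delta V_t)^2\,\mathbf 1\{t\text{ or }t+1\text{ is bad}\}\le4\mu(\mathcal G^*). \tag{A.8}$$

Suppose the clock is not exhausted, and take two good times with the same latest tick. At each of them, more than three quarters of the members are within $3\theta$ of $V$, and more than three quarters are within $\theta$ of their own value at the tick. Some member meets all four conditions. So $V$ differs by at most $8\theta$ between the two times.

Let $N_t=\sum_{1\le t'<t}\mathbf 1\{t'\text{ is bad}\}\Delta V_{t'}$, which is a martingale. Split the interval $[\tau(t),t]$ at its first and last good times, if it has any. Outside these two times, every increment of $V$ is an increment of $N$, except for the single step out of the last good time. Hence

$$|V_t-V_{\tau(t)}|\le8\theta+4\max|N|+\max_{t':\ t'+1\text{ bad}}|\Delta V_{t'}| .$$

By Doob's inequality and (A.8), the right side has mean square $\lesssim\theta^2+\mu(\mathcal G^*)$. Lemma 2 completes the proof. ■

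### A.7. Stages 3 and 4

Condition on the first two stages. Every held forecast is within 1 of $Y$, and hence within 1 of $V_t$. For a held forecast $p$, put $D=p^*-p$ and $\delta_p=\max_t|D_t|\le2$.

The replacing trace (2) has total variation at most $2\delta_p$. Whenever one of its two maxima increases, its new value is $|D_t|$. Therefore $\sum_tD_t(e_t-e_{t-1})\ge\delta_p^2/2$. The noise

$$Z_p=\sum_te_t\Delta V_t=\sum_t(e_t-e_{t-1})(Y-V_t)$$

has mean zero and satisfies $|Z_p|\le2\delta_p$. Put $\epsilon=\max_t|p^*_t-V_t|$. By (1) and summation by parts,

$$T(p^*,p)\ge Z_p-2\epsilon\delta_p+\delta_p^2/4\ge Z_p+\delta_p^2/8-8\epsilon^2 .$$

For each clock, $Z_p/4$ and $\delta_p^2/4$ are simple statistics of the function being held, because $D$ changes only at the ticks of two clocks. Apply Fact 1 to the union over all clocks, with $c$ a small constant, and count the clocks by Lemma 2. For all $p$ simultaneously,

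$$P_nT(p^*,p)\ge P\delta_p^2/32-a,\qquad\text{where }a\ge0\text{ and }Ea\lesssim\mathrm{Err}(p^*)+\rho\log\log K .$$

As in (A.6), antisymmetry gives $P\delta_{\hat p}^2/32\le2a+1/K$. With Lemma 3, this yields $E\,\mathrm{Err}(\hat p)\lesssim\rho\log\log K$.

Finally, condition on $\hat p$ and apply Fact 3 to the tests of Stage 4, comparing with $V\in\mathcal F$. By convexity,

$$E\max_t(\hat V_t-\hat p_t)^2\le E\max_tE_A(f^A_t-\hat p_t)^2\lesssim\mathrm{Err}(\hat p)+\rho .$$

The triangle inequality gives $E\,\mathrm{Err}(\hat V)\lesssim\rho\log\log K$, which is Theorem 3. ■

## Notes

1. States lie in a standard Borel space. As is usual in statistical learning theory, we assume that the suprema and selections over $\mathcal F$ are measurable.
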